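\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Order-Optimal Communication Data Rates for Real-Time Distributed MPC with Coupled Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents running distributed model predictive control (DMPC) can exchange only finitely many bits per time step. We consider $M$ linear agents with local convex constraints, local terminal ingredients, and a coupled quadratic cost over a horizon $N$. For this setting, Yang, Wang, Manzie, and Pu proved input-to-state stability with respect to an error bound on global state estimates, provided that the data rate is large. We obtain recursive feasibility and exponential stability at every data rate. Each agent measures only its own state and knows a bound on the constraint sets or on the initial state. Suppose that the neighbourhood sizes, local dimensions, and conditioning of the cost are bounded, and that optimal plans decay uniformly along the horizon. Then $T$ bits per link and time step give a root-mean-square error per agent of at most $C\exp(-c(\sqrt T+T/N))$ times the quantizer range, with $C$ and $c$ independent of $M$ and $N$. If, in addition, the graph is connected, all agents know the model, and the feasible plans are Lipschitz in the state, the exponent improves to $\sqrt T+T/N+T/M$. A chain of integrators shows that this exponent is optimal in the worst case, up to a constant factor. In this class, accuracy $\epsilon$ therefore costs $\Theta(\min\{N,M,\log(1/\epsilon)\}\log(1/\epsilon))$ bits per link and time step.
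\end{abstract}

\section{Introduction}

In distributed model predictive control (DMPC), the members of a multi-agent system (MAS) solve a constrained optimal control problem together at every time step. A link with a finite data rate limits both the number of messages and their precision. This paper asks how closely the agents can then follow the optimal control law while keeping the closed loop stable.

For a fixed optimization problem, quantizers with shrinking ranges preserve linear convergence \cite{Pu,Magnusson,Michelusi}. Converse bounds for quantized gradient methods are given in \cite{Lin}, and regret bounds for time-varying costs in \cite{Yao}. In these works the computed solution is not fed back into a plant.

The stability of sub-optimal MPC was studied in \cite{Scokaert}. Distributed schemes with finitely many iterations are analysed in \cite{Giselsson,Belgioioso,Stomberg}, where the messages are real vectors. Learned compression of DMPC messages is investigated in \cite{Schiz}. For linear-quadratic control, performance has been related to the communication range \cite{Shin} and to the rate of a single sensor-to-controller channel \cite{Kostina}. None of these results determines the number of bits that a DMPC link must carry.

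The closest work is that of Yang, Wang, Manzie, and Pu \cite{Yang}, which extends \cite{YangACC}. To our knowledge it gives the strongest closed-loop guarantee for this problem under an explicit bit budget. Its main theorem requires every agent to estimate the global state up to a known error $e$, and it requires the exact optimizer at $t=0$. For sufficiently large bit and iteration numbers, it gives recursive feasibility and input-to-state stability (ISS) with respect to the constant $e$. Convergence to the origin follows when $e=0$. Its conditions force more than $\log_2M$ bits per transmitted entry, and whole plans are transmitted, so one iteration already takes more than $N\log_2M$ bits per link. Removing the effect of $e$, and reducing the data rate at a given performance, are left open there. We make the following contributions:
\begin{itemize}
\item For the problem class of \cite{Yang}, we give a controller that is recursively feasible and exponentially stabilizing at every data rate $T$. It needs a bound on the constraint sets or on the initial state, but no global state estimate and no initial optimizer. Under a decay condition on optimal plans, its error is at most $C\exp(-c(\sqrt T+T/N))$. The constants depend only on local data and on the decay constants (Theorem~\ref{thm:main}).
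\item For a connected graph with a commonly known model and Lipschitz feasible sets, we improve the exponent to $\sqrt T+T/N+T/M$ (Theorem~\ref{thm:small}). We prove that no controller achieves a better worst-case exponent, up to a constant factor (Theorem~\ref{thm:lower}).
\end{itemize}

Since the dynamics and constraints are local, stability alone needs no communication, and at very low rates our controller is decentralized. The difficulty is to obtain exponential stability and the best accuracy together. We do so by placing a small dead zone in the coupling cost. This turns absolute quantization errors into errors proportional to the state.

Several ingredients are classical. We use Huber's function \cite{Huber}, the concave--convex procedure \cite{Yuille}, and zooming quantizers \cite{Brockett}. Variable-length quantization of iterates appears in \cite{Michelusi}. The lower bound counts transcripts, as in \cite{Tsitsiklis}, and uses harmonic continuation on a grid, as in \cite{Curtis}. It rests on a lower estimate for the singular values of an off-diagonal block of the optimal gain. Upper estimates of this type are known for Riccati equations \cite{Massei}.

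\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_H^2=y^\top Hy$. For $\mu\in(0,\infty]$, let $\Pi_\mu$ be the projection onto the ball of radius $\mu$ centred at the origin, and let $S_\mu=\mathrm{Id}-\Pi_\mu$. Both maps are nonexpansive. For $s\ge0$, define
\[
\phi_\mu(s)=\begin{cases}s,&s\le\mu^2,\\ 2\mu\sqrt s-\mu^2,&s>\mu^2.\end{cases}
\]
This function is increasing, concave, and subadditive in $s$, and it is nondecreasing in $\mu$. It satisfies $s\phi_\mu'(s)\ge\phi_\mu(s)/2$. The Huber function
\begin{equation}\label{huber}
\phi_\mu(\|y\|^2)=\|y\|^2-\|S_\mu(y)\|^2
\end{equation}
is convex in $y$, with gradient $2\Pi_\mu(y)$. The function $\|S_\mu(y)\|^2$ is convex, with gradient $2S_\mu(y)$. We often use that $z$ minimizes a differentiable convex function $\psi$ over a convex set if and only if $\langle\nabla\psi(z),y-z\rangle\ge0$ for all $y$ in the set.

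\section{Distributed Optimization with a Dead Zone and Quantization}

The agents $1,\dots,M$ are the vertices of an undirected graph. The set $\Ni$ consists of $i$ and its neighbours, and $|\Ni|\le d$. In one time step an agent may send at most $T$ bits to each neighbour. This budget covers all variables and all rounds. Only the bits, and not their timing, carry information. As in \cite{Yang}, computation is not restricted.

The \emph{plan} of agent $i$ is $z_i=(\xi_i(0),\dots,\xi_i(N-1),x_i(N))$, where $\xi_i=(x_i,u_i)$ has at most $m$ entries. Stacking over all agents gives $z$, $\xi$, $X$, and $U$. Stacking over $\Ni$ gives $\xi_{\Ni}$. Let $z_{\ge\tau}$ be the part of $z$ from stage $\tau$ on. Given nonempty closed convex sets $\cZ_i$ with product $\cZ$, we seek the minimizer $z^*$ over $\cZ$ of
\begin{equation}\label{cost}
f(z)=\sum_{\tau=0}^{N-1}\ell(\xi(\tau))+\ell^f(X(N)),\qquad
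\ell(\xi)=\sum_i\|\xi_{\Ni}\|_{H_i}^2,\qquad \ell^f(X)=\sum_i\|x_i\|_{P_i}^2 .
\end{equation}

\begin{assumption}\label{a1}
For some $\beta\ge2$ and all $i$, we have $I\preceq H_i\preceq\beta I$ and $I\preceq P_i\preceq\beta I$.
\end{assumption}

Any positive definite weights satisfy this after $f$ is rescaled. The following constants depend only on $\beta$, $d$, and $m$:
\begin{gather*}
\Lambda=\max\{\beta d,3\beta^2\},\qquad \rho=1-\tfrac1\beta,\qquad \theta=\sqrt{1-\tfrac1{2\beta}},\\
G_0=\beta\sqrt\Lambda,\qquad G_1=32\beta\sqrt{dm}\,G_0,\qquad n=6+\lceil\log_2\beta\rceil,\qquad b=dm(2n+1).
\end{gather*}
The design parameters are a range $R>0$, an iteration number $K\ge0$, and the number $h\in\{0,\dots,N\}$ of transmitted stages. We put $\mu=R\theta^K$.

\subsection{The Surrogate Cost}

Let $F_i=(I-H_i/\beta)^{1/2}$, so that $\|F_i\|^2\le\rho$. For $\nu\in(0,\infty]$, define
\[
\ell_\nu(\xi)=\ell(\xi)+\beta\sum_i\phi_\nu(\|F_i\xi_{\Ni}\|^2),\qquad
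\ell^f_\nu(X)=\ell^f(X)+2\beta^2\sum_i\phi_\nu(\|x_i\|_{P_i}^2/\beta).
\]
Set $\mu_\tau=\mu$ for $\tau<h$, $\mu_\tau=\infty$ for $h\le\tau<N$, and $\mu_N=\mu_{N-1}$. The surrogate cost is
\[
\tilde f(z)=\sum_{\tau=0}^{N-1}\ell_{\mu_\tau}(\xi(\tau))+\ell^f_{\mu_N}(X(N)),
\]
and $\tilde z$ denotes its minimizer over $\cZ$. By \eqref{huber}, we have $\tilde f(z)=g(z)-\beta\|w(z)\|^2$, where
\[
g(z)=\beta\sum_{\tau<N}\sum_i|\Ni|\,\|\xi_i(\tau)\|^2+\ell^f_{\mu_N}(X(N)),\qquad
w_{i,\tau}(z)=S_\mu(F_i\xi_{\Ni}(\tau))\quad(\tau<h).
\]
The function $g$ is separable over the agents. Agents therefore interact only in the first $h$ stages, and only where their plans exceed the dead zone $\mu$.

The functions $f-\|\cdot\|^2$, $\tilde f-f$, $g-\tilde f$, and $\Lambda\|\cdot\|^2-g$ are convex and nonnegative, and they vanish at the origin. Hence
\begin{equation}\label{sandwich}
\|z\|^2\le f(z)\le\tilde f(z)\le g(z)\le\Lambda\|z\|^2 .
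\end{equation}
Moreover, $f$ and $\tilde f$ are $2$-strongly convex, and their gradients at $z$ have norm at most $2\Lambda\|z\|$.

Linearizing $\beta\|w\|^2$ at a point $y$ gives the map
\begin{equation}\label{Psi}
\Psi(y)=\operatorname*{argmin}_{z\in\cZ}\Big\{g(z)-2\beta\sum_{\tau<h}\sum_i\langle w_{i,\tau}(y),F_i\xi_{\Ni}(\tau)\rangle\Big\}.
\end{equation}
The optimality condition for $\tilde z$ shows that $\Psi(\tilde z)=\tilde z$. Problem \eqref{Psi} splits into one convex problem per agent. To solve its part, agent $i$ needs the first $h$ stages of $y$ for the agents within two hops.

\subsection{The Quantizer and the Algorithm}

A scalar sequence $v^1,v^2,\dots$ is encoded as follows. The sender and receivers start from $c^0=0$ and $r^0=4R$, and we set $v^0=0$. In round $k$, the sender takes three steps.
\begin{enumerate}
\item It finds the least integer $j_k\ge0$ with $|v^k-c^{k-1}|\le2^{j_k}r^{k-1}$, and sends it in unary, using $j_k+1$ bits.
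\item It divides the interval with centre $c^{k-1}$ and radius $2^{j_k}r^{k-1}$ into $2^n$ equal closed cells.
\item It sends the $n$-bit index of a cell that contains $v^k$.
\end{enumerate}
This cell has centre $c^k$ and radius $r^k=2^{j_k-n}r^{k-1}$. The decoded value $\hat v^k$ is the point of the cell closest to zero. The codewords are self-delimiting.

\begin{lemma}\label{lem:code}
Let $\delta=2^{1-n}$. For every $k\ge1$,
\[
|\hat v^k|\le|v^k|,\qquad|\hat v^k-v^k|\le2r^k,\qquad r^k\le\delta\,(r^{k-1}+|v^k-v^{k-1}|).
\]
If $|v^k|\le R$ for all $k\le K$, the first $K$ rounds use at most $(2n+1)K$ bits.
\end{lemma}
\begin{proof}
The first two bounds hold because the cell contains $v^k$. The third is clear if $j_k=0$. Otherwise, minimality gives $2^{j_k-1}r^{k-1}<|v^k-c^{k-1}|\le|v^k-v^{k-1}|+r^{k-1}$.

For the bit count, we claim that $r^k\le2^{-n}r^0$ for $1\le k\le K$. This holds for $k=1$ because $j_1=0$. If it holds for $k-1$, then $|v^k-c^{k-1}|\le2R+r^{k-1}\le r^0$. Since $r^0/r^{k-1}$ is a power of two, it follows that $2^{j_k}r^{k-1}\le r^0$, which proves the claim. Thus $\sum_{k\le K}j_k=nK+\log_2(r^K/r^0)\le nK$. The total length is $\sum_{k\le K}j_k+(n+1)K$.
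\end{proof}

\begin{algorithm}[ht]
\caption{Distributed Optimization with a Dead Zone and Quantization}
\begin{algorithmic}[0]
\Require $R$, $h$, $K$, and one newly initialized encoder for each entry of $\xi_i(\tau)$, $\tau<h$
\State 1. Each agent computes its part of $z^1=\Psi(0)$.
\For{$k=1,\dots,K$, all agents $i$ in parallel}
\State 2. Encode the entries of $\xi_i^k(\tau)$, $\tau<h$, and send the codewords to the neighbours.
\State 3. Forward the codewords received in Step 2 to the other neighbours.
\State 4. Decode the required entries of $\hat z^k$ and compute the local part of $z^{k+1}=\Psi(\hat z^k)$.
\EndFor
\State 5. Return $z^{K+1}$.
\end{algorithmic}
\end{algorithm}

Entries of $\hat z^k$ that are not transmitted do not affect $\Psi$, and we set them to zero.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{a1}, all iterates of Alg.~1 lie in $\cZ$, and
\begin{align}
\max\{\|z^k\|,\|\tilde z\|\}&\le G_0\|z^*\|,\label{bounded}\\
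\|z^{K+1}-\tilde z\|&\le G_1\theta^K\|z^*\|,\label{relative}\\
\|\tilde z-z^*\|&\le\Lambda\mu\sqrt{(h+1)M}+\mathbf 1_{h<N}\,\Lambda\|z^*_{\ge h}\|.\label{bias}
\end{align}
If $h=0$, then $z^{K+1}=\tilde z$. If all encoded values lie in $[-R,R]$, each link carries at most $bhK$ bits in each direction.
\end{lemma}
\begin{proof}
If $h=0$, the map $\Psi$ is constant, so it returns $\tilde z$. A link carries at most $dmh$ scalar streams in each direction, so the bit count follows from Lemma~\ref{lem:code}. We prove the three bounds in turn.

\textbf{(i)} Define $\|z\|_D^2=\sum_{\tau<N}\sum_i\|\xi_{\Ni}(\tau)\|^2+\|X(N)\|^2/\beta$. The matrix $D$ is diagonal, and $\|z\|^2/\beta\le\|z\|_D^2\le d\|z\|^2$. The function $g-\beta\|\cdot\|_D^2$ is convex and nonnegative. Adding the optimality conditions of \eqref{Psi} at $y$ and $y'$ gives
\[
2\beta\|\Psi(y)-\Psi(y')\|_D^2\le2\beta\|w(y)-w(y')\|\sqrt\rho\,\|\Psi(y)-\Psi(y')\|_D .
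\]
Consequently,
\begin{equation}\label{contract}
\|\Psi(y)-\Psi(y')\|_D\le\sqrt\rho\,\|w(y)-w(y')\|\le\rho\|y-y'\|_D .
\end{equation}
Put $Y=\sqrt{\beta\Lambda}\,\|z^*\|$. Since $\beta\|\Psi(0)\|_D^2\le g(\Psi(0))\le g(z^*)\le\Lambda\|z^*\|^2$, we obtain
\begin{equation}\label{ball}
\|\Psi(y)\|_D\le(1-\rho)Y+\rho\|y\|_D .
\end{equation}
Hence $\|\tilde z\|_D\le Y$. Lemma~\ref{lem:code} gives $\|\hat z^k\|_D\le\|z^k\|_D$, so $\|z^k\|_D\le Y$ by induction. This proves \eqref{bounded}, because $\sqrt\beta\,Y=G_0\|z^*\|$.

\textbf{(ii)} Let $z^0=\hat z^0=0$. For each transmitted entry, define $s^0=0$ and $s^k=\delta(s^{k-1}+|v^k-v^{k-1}|)$. Lemma~\ref{lem:code} gives $r^k\le4R\delta^k+s^k$. Arrange these numbers in a vector $s^k$ shaped like $z$, with zeros in the other entries. Put $\sigma_k=\|s^k\|_D$ and $e_k=\|z^k-\tilde z\|_D$.

Fix $i$ and $\tau<h$. If $\|\xi^k_{\Ni}(\tau)\|\le\mu$, the decoded block also has norm at most $\mu$, so $w_{i,\tau}(z^k)=w_{i,\tau}(\hat z^k)=0$. Otherwise $R<\theta^{-K}\|\xi^k_{\Ni}(\tau)\|$, and the block has at most $dm$ entries. In both cases,
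\[
\|w_{i,\tau}(\hat z^k)-w_{i,\tau}(z^k)\|\le2\|s^k_{\Ni}(\tau)\|+\kappa\delta^k\|\xi^k_{\Ni}(\tau)\|,\qquad\kappa:=8\sqrt{dm}\,\theta^{-K}.
\]
Take the Euclidean norm over $(i,\tau)$ and apply \eqref{contract}. Together with the definition of $s^k$, this gives
\[
e_{k+1}\le\rho e_k+2\sigma_k+\kappa\delta^kY,\qquad\sigma_{k+1}\le\delta(\sigma_k+e_k+e_{k+1}).
\]
Let $q=\theta^2$ and $E=4\beta\kappa Y$, and note that $\delta\le1/(32\beta)$. We claim that $e_k\le Eq^k$ and $\sigma_k\le Eq^k/(8\beta)$. This is true for $k=0$. If it is true for $k$, then
\begin{align*}
e_{k+1}&\le Eq^k\Big(1-\frac1\beta+\frac1{4\beta}+\frac1{4\beta}\Big)=Eq^{k+1},\\
\sigma_{k+1}&\le\delta Eq^k\Big(\frac1{8\beta}+1+q\Big)\le2\delta Eq^k\le\frac{Eq^{k+1}}{8\beta}.
\end{align*}
Therefore $\|z^{K+1}-\tilde z\|\le\sqrt\beta\,E\theta^{2K}=G_1\theta^K\|z^*\|$.

\textbf{(iii)} Strong convexity and the optimality conditions for $\tilde z$ and $z^*$ give
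\[
2\|z^*-\tilde z\|^2\le\langle\nabla\tilde f(z^*),z^*-\tilde z\rangle\le\langle\nabla(\tilde f-f)(z^*),z^*-\tilde z\rangle .
\]
By the formula for the gradient of \eqref{huber}, stage $\tau<N$ of $\frac12\nabla(\tilde f-f)(z^*)$ has norm at most $\beta d\min\{\mu_\tau\sqrt M,\|\xi^*(\tau)\|\}$. Stage $N$ has norm at most $2\beta^2\min\{\mu_N\sqrt M,\|X^*(N)\|\}$. At most $h+1$ stages have $\mu_\tau=\mu$. Stages with $\mu_\tau=\infty$ occur only if $h<N$, and they have $\tau\ge h$. This proves \eqref{bias}.
\end{proof}

The right-hand side of \eqref{relative} contains neither $R$ nor $M$. For this reason the quantizers need no refinement from one time step to the next.

\section{Real-Time DMPC Framework with Local Measurements}

\subsection{The DMPC Problem}

Agent $i$ has the dynamics $x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}$. Let $\cZ_i(x_i)$ be the set of plans that satisfy
\begin{equation}\label{constraints}
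x_i(0)=x_i,\quad x_i(\tau+1)=A_ix_i(\tau)+B_iu_i(\tau),\quad\xi_i(\tau)\in\cC_{x,i}\times\cC_{u,i}\ \ (\tau<N),\quad x_i(N)\in\cC_{f,i}.
\end{equation}
A state $X$ is \emph{feasible} if $\cZ(X)=\prod_i\cZ_i(x_i)$ is nonempty. For such $X$, let $z^*(X)$ and $\tilde z(X)$ minimize $f$ and $\tilde f$ over $\cZ(X)$, with optimal values $V(X)$ and $\tilde V(X)$. The optimal control law $\pi^*(X)$ is the first input of $z^*(X)$.

\begin{assumption}\label{a2}
The sets $\cC_{x,i}$, $\cC_{u,i}$, and $\cC_{f,i}\subseteq\cC_{x,i}$ are closed and convex and contain the origin. There are gains $K_{f,i}$ such that, whenever $x_i\in\cC_{f,i}$ for all $i$, the inputs $u_i=K_{f,i}x_i$ and the successor states $x_i^+$ satisfy
\[
u_i\in\cC_{u,i},\qquad x_i^+\in\cC_{f,i},\qquad\ell^f(X^+)+\ell(\xi)\le\ell^f(X).
\]
\end{assumption}

These are the convexity and terminal conditions of \cite{Yang}. We have made explicit the closedness, the inclusion $\cC_{f,i}\subseteq\cC_{x,i}$, and the position of the origin, which are used there implicitly.

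\begin{assumption}\label{a3}
There are $L\ge1$ and $\lambda\in(0,1)$ such that $\|z^*_{\ge\tau}(X)\|\le L\lambda^\tau\|X\|$ for all feasible $X$ and all $0\le\tau\le N$.
\end{assumption}

\begin{remark}\label{rem:class}
In \cite{Yang}, the map $z^*$ is assumed to be Lipschitz, say with constant $L_0\ge1$. Since $z^*(0)=0$, Assumption~\ref{a3} then holds with $L=2L_0$ and $\lambda=2^{-1/N}$. Thus it excludes no problem treated there.
\end{remark}

Constants that are independent of $M$ and $N$ follow from cost controllability of the individual agents, by a standard argument (cf.\ \cite{Tuna}).

\begin{lemma}\label{lem:decay}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\Gamma\ge1$. Suppose that, for every agent and every horizon $N'\le N$, whenever \eqref{constraints} with horizon $N'$ has a solution, it has one of norm at most $\Gamma\|x_i\|$. Then Assumption~\ref{a3} holds with $L=\Gamma\sqrt{\beta d}$ and $\lambda=\sqrt{1-L^{-2}}$.
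\end{lemma}
\begin{proof}
Let $J_\tau$ be the cost of $z^*_{\ge\tau}$. This tail is optimal for the horizon $N-\tau$. Hence $J_\tau\le L^2\|X^*(\tau)\|^2\le L^2(J_\tau-J_{\tau+1})$ for $\tau<N$. It follows that $\|z^*_{\ge\tau}\|^2\le J_\tau\le\lambda^{2\tau}J_0\le\lambda^{2\tau}L^2\|X\|^2$.
\end{proof}

\subsection{The Framework}

Alg.~2 is a static feedback. Agent $i$ needs its own model, the weights $H_j$ for $j\in\Ni$, and the common design constants. We choose the range so that
\begin{equation}\label{range}
\text{all entries of all points of each }\cC_{x,i}\times\cC_{u,i}\text{ lie in }[-R,R],\qquad\text{or}\qquad R\ge G_0\sqrt\Lambda\,L^2\|X_0\|.
\end{equation}
The first alternative covers every feasible initial state. The second allows unbounded constraint sets. It is always available in the setting of \cite{Yang}, where $X_0$ is known off-line.

\begin{algorithm}[ht]
\caption{DMPC Framework with Local Measurements}
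\begin{algorithmic}[0]
\State \textbf{Off-line Stage:}
\State 1. Choose $R$ according to \eqref{range}, and choose $h$ and $K$ with $bhK\le T$.
\State \textbf{On-line Stage} (at each time $t\ge0$):
\State 2. Agent $i$ measures $x_{i,t}$.
\State 3. The agents run Alg.~1 with the sets $\cZ_i(x_{i,t})$ and obtain a plan $z_t$.
\State 4. The agents apply the first input $U_t$ of $z_t$.
\end{algorithmic}
\end{algorithm}

\section{Stability and Sub-Optimality Analysis}

We first show that the surrogate cost inherits the terminal condition, and then use $\tilde V$ as a Lyapunov function. Proposition~\ref{prop:lyap} and the theorems are proved in the Appendix.

\subsection{Recursive Feasibility}

\begin{proposition}\label{prop:shift}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $z\in\cZ(X)$. Then the successor state $X(1)$ is feasible, and
\[
V(X(1))\le f(z)-\ell(\xi(0)),\qquad\tilde V(X(1))\le\tilde f(z)-\ell(\xi(0)).
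\]
\end{proposition}
\begin{proof}
Shift $z$ by one stage and append the terminal input. By Assumption~\ref{a2}, the resulting plan $z^+$ lies in $\cZ(X(1))$ and satisfies $f(z^+)\le f(z)-\ell(\xi(0))$.

Next, take any terminal state $\bar X$, with $\bar\xi$ and $\bar X^+$ as in Assumption~\ref{a2}. We claim that
\begin{equation}\label{terminal}
\ell^f_\nu(\bar X^+)+\ell_\nu(\bar\xi)\le\ell^f_\nu(\bar X)\qquad\text{for all }\nu\in(0,\infty].
\end{equation}
Put $q_i=\|\bar\xi_i\|^2$, $p_i=\|\bar x_i\|_{P_i}^2/\beta$, and $p_i^+=\|\bar x_i^+\|_{P_i}^2/\beta$. Then $p_i\le q_i$. Applying Assumption~\ref{a2} with all states except $\bar x_i$ set to zero gives $p_i-p_i^+\ge|\Ni|q_i/\beta$. By concavity,
\[
\phi_\nu(p_i)-\phi_\nu(p_i^+)\ge\phi_\nu'(q_i)\,\frac{|\Ni|q_i}{\beta}\ge\frac{|\Ni|\,\phi_\nu(q_i)}{2\beta}.
\]
Multiply by $2\beta^2$, sum over $i$, and use subadditivity:
\[
2\beta^2\sum_i\big(\phi_\nu(p_i)-\phi_\nu(p_i^+)\big)\ge\beta\sum_i\sum_{j\in\Ni}\phi_\nu(q_j)\ge\beta\sum_i\phi_\nu(\|F_i\bar\xi_{\Ni}\|^2).
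\]
Adding the inequality of Assumption~\ref{a2} proves \eqref{terminal}.

Finally, $\mu_\tau$ is nondecreasing in $\tau$, and $\mu_{N-1}=\mu_N$. With \eqref{terminal}, this gives
\[
\tilde f(z^+)\le\sum_{\tau=1}^{N-1}\ell_{\mu_{\tau-1}}(\xi(\tau))+\ell^f_{\mu_N}(X(N))\le\tilde f(z)-\ell(\xi(0)).\qedhere
\]
\end{proof}

\subsection{A Lyapunov Function for the Closed Loop}

Define
\[
K_0=\left\lceil\frac{\log(4\Lambda G_0G_1L^2)}{\log(1/\theta)}\right\rceil,\qquad\omega=\sqrt{1-\frac1{2\Lambda L^2}}.
\]

\begin{proposition}\label{prop:lyap}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $X$ be feasible. Then $\|X\|^2\le\tilde V(X)\le\Lambda L^2\|X\|^2$. Suppose that $z\in\cZ(X)$ satisfies
\begin{equation}\label{good}
\|z\|\le G_0L\|X\|,\qquad\|z-\tilde z(X)\|\le G_1L\theta^K\|X\|,
\end{equation}
and that either $K\ge K_0$ or $z=\tilde z(X)$. Then $\tilde V(X(1))\le\omega^2\tilde V(X)$.
\end{proposition}

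\subsection{Guarantees at a Given Data Rate}

Let $\Delta z_t=z_t-z^*(X_t)$, and define
\[
\epsilon(h,K)=\big(G_1L\sqrt m+\Lambda\sqrt{h+1}\big)\theta^K+\mathbf 1_{h<N}\,\Lambda L\sqrt m\,\lambda^h .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} and condition \eqref{range} hold, let $X_0$ be feasible, and let $T\ge0$. Choose either $h=K=0$, or $1\le h\le N$ and $K\ge K_0$ with $bhK\le T$. Then Alg.~2 respects the data rate $T$, satisfies the constraints, and is recursively feasible. With $\epsilon=\epsilon(h,K)$, for all $t\ge0$,
\begin{align}
\|X_t\|&\le\sqrt\Lambda\,L\,\omega^t\|X_0\|,\label{stab}\\
\|\Delta z_t\|&\le\min\big\{\epsilon R\sqrt M,\ (G_0+1)L\|X_t\|\big\},\label{acc}\\
\sum_{t=0}^\infty\ell(X_t,U_t)&\le V(X_0)+\frac{2\Lambda^{3/2}G_0L^2}{1-\omega}\,\epsilon R\sqrt M\,\|X_0\|.\label{perf}
\end{align}
In particular, take $K=\lfloor\max\{\sqrt{T/b},\,T/(bN)\}\rfloor$ and $h=\min\{N,K\}$ if this $K$ is at least $K_0$, and take $h=K=0$ otherwise. This choice is admissible for every $T$, and it gives
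\[
\epsilon\le C\exp\!\big(-c(\sqrt T+T/N)\big),
\]
where $C,c>0$ depend only on $\beta,d,m,L,\lambda$.
\end{theorem}

\begin{remark}
By Remark~\ref{rem:class}, the state and the sub-optimality tend to zero exponentially for all problems covered by \cite{Yang}, with no residual term. The choice $h=N$ removes $\lambda$ from all bounds. The agents can start to cooperate at $T=bK_0$, which depends only on $\beta$, $d$, $m$, and $L$. We have not tried to optimize the constants.
\end{remark}

In a small network it is cheaper to broadcast states than to exchange plans. To use this, we need one more condition.

\begin{assumption}\label{a4}
There is $L'\ge1$ such that $\operatorname{dist}(z,\cZ(X'))\le L'\|X-X'\|$ for all feasible $X,X'$ and all $z\in\cZ(X)$.
\end{assumption}

This condition can be checked agent by agent. For polyhedral constraints it holds by Hoffman's bound \cite{Hoffman}, with a constant that may depend on $N$.

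\begin{theorem}\label{thm:small}
Let Assumptions~\ref{a1}--\ref{a4} and condition \eqref{range} hold, and let $X_0$ be feasible. Suppose that the graph is connected and that every agent knows the whole model. For every $T\ge0$ there is a recursively feasible controller that respects the data rate $T$, uses only local state measurements, and satisfies \eqref{stab}--\eqref{perf} with
\[
\epsilon\le C\exp\!\big(-c(\sqrt T+T/N+T/M)\big).
\]
Here $C,c>0$ depend only on $\beta,d,m,L,\lambda,L'$.
\end{theorem}

\begin{remark}
Suppose that Assumption~\ref{a4} and the first alternative in \eqref{range} hold. By \eqref{sandwich} and the gradient bound, $\tilde f^{1/2}$ is $\Lambda$-Lipschitz, so $\tilde V^{1/2}$ is $\Lambda L'$-Lipschitz. If a disturbance $\zeta_t$ is added to $X_{t+1}$ and the state remains feasible, then
\[
\tilde V(X_{t+1})^{1/2}\le\omega\tilde V(X_t)^{1/2}+\Lambda L'\|\zeta_t\|.
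\]
This is an ISS estimate for such disturbances. The bound \eqref{acc} is unaffected, because the feedback is static.
\end{remark}

\section{A Formation Control Problem with a Matching Lower Bound}

Fix integers $M\ge3$, $N\ge2$, and $T\ge1$, and let
\[
k=\min\big\{\lceil\sqrt T\rceil,\ N-1,\ \lfloor(M-1)/2\rfloor\big\}.
\]
The agents form a path and have the scalar dynamics $x_{i,t+1}=x_{i,t}+u_{i,t}$. We take $\cC_{x,i}=[-1,1]$, $\cC_{u,i}=[-2,2]$, $\cC_{f,i}=\{0\}$, and $P_i=1$. Choose $\lfloor M/(2k+1)\rfloor$ disjoint \emph{segments}, each consisting of $2k+1$ consecutive agents. Let $\mathcal E'$ be the set of edges inside segments, and let $d_i'$ be the number of these edges at $i$. Define $H_i$ by
\[
\|\xi_{\Ni}\|_{H_i}^2=\|\xi_{\Ni}\|^2+(3-|\Ni|)\|\xi_i\|^2+3(2-d_i')x_i^2+3\cdot\mathbf 1_{(i,i+1)\in\mathcal E'}(x_i-x_{i+1})^2 .
\]
The stage cost is then
\begin{equation}\label{chain}
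\ell(X,U)=3\Big(\|U\|^2+3\|X\|^2-2\sum_{(i,i+1)\in\mathcal E'}x_ix_{i+1}\Big).
\end{equation}
Assumptions~\ref{a1} and \ref{a2} hold with $\beta=11$, $d=3$, and $m=2$, and \eqref{range} holds with $R=2$. Every feasible state can be steered to zero in one step. Lemma~\ref{lem:decay} therefore applies with $\Gamma=\sqrt2$, and gives $L^2=66$ and $\lambda^2=65/66$. Adjusting only the first stage of a plan gives Assumption~\ref{a4} with $L'=\sqrt2$.

For the lower bound we allow any controller that respects the data rate. The agents may know the model and share a random seed that is independent of the state. As in \cite{Yang}, they may also measure the states of their neighbours exactly.

\begin{theorem}\label{thm:lower}
In this problem, let $X_0$ be uniformly distributed on an axis-parallel cube of half-width $a>0$ inside $[-1,1]^M$. Then every such controller satisfies
\[
\big(\mathbb E\|U_0-\pi^*(X_0)\|^2\big)^{1/2}\ge a\sqrt M\;2^{-15\sqrt T-2T/N-4T/M-17}.
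\]
\end{theorem}

Theorem~\ref{thm:small}, together with Theorem~\ref{thm:lower} for $a=1$, determines the optimal trade-off.

\begin{corollary}
Fix $\beta,d,m,L,\lambda,L'$, each at least as large as in the example. Consider all problems on connected graphs with $M\ge3$ agents and horizon $N\ge2$ that satisfy Assumptions~\ref{a1}--\ref{a4} and the first alternative in \eqref{range}. For $T\ge1$, let
\[
\epsilon^*=\sup_{\text{problems}}\ \inf_{\text{controllers}}\ \sup_{X_0\text{ feasible},\ t\ge0}\frac{\|U_t-\pi^*(X_t)\|}{R\sqrt M},
\]
where the infimum is over the deterministic, recursively feasible controllers of the above kind. Then
\[
2^{-18-15(\sqrt T+T/N+T/M)}\le\epsilon^*\le C\exp\!\big(-c(\sqrt T+T/N+T/M)\big).
\]
Hence, for small $\epsilon$, the least data rate with $\epsilon^*\le\epsilon$ is $\Theta(\min\{N,M,\log(1/\epsilon)\}\log(1/\epsilon))$, uniformly in $M$ and $N$.
\end{corollary}

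\begin{remark}
Theorem~\ref{thm:lower} concerns the first time step. It extends to every step under independent disturbances that are uniform on $[-a,a]^M$, provided that the controller keeps the state feasible almost surely. Indeed, conditionally on the whole past, $X_t$ is then uniform on a cube inside $[-1,1]^M$.
\end{remark}

\begin{remark}
The obstruction also affects the closed-loop cost. For $N>\lceil\sqrt T\rceil$, the cost \eqref{chain} does not depend on $N$. As $N\to\infty$, the linear law $\pi^*$ tends to the infinite-horizon linear-quadratic law $\pi_\infty$, with value function $V_\infty$. Bellman's equation gives $\sum_t\ell(X_t,U_t)\ge V_\infty(X_0)+3\|U_0-\pi_\infty(X_0)\|^2$. Thus every controller of the above kind, predictive or not, has an expected excess cost of at least $3a^2M\,4^{-15\sqrt T-4T/M-17}$.
\end{remark}

\section{Conclusions}

For DMPC with local convex constraints and a coupled quadratic cost, a dead zone in the coupling gives exponential stability at every data rate, without global state estimates. Under uniform regularity bounds and with a commonly known model, the best worst-case error has exponent $\Theta(\sqrt T+T/N+T/M)$. We have not determined the constant in this exponent or its dependence on the conditioning. Coupled dynamics, coupled constraints, and limits on the latency of individual rounds also remain to be treated.

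\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:lyap}}

The state $X$ is part of every plan. By \eqref{sandwich} and Assumption~\ref{a3},
\[
\|X\|^2\le\tilde V(X)\le\tilde f(z^*(X))\le\Lambda L^2\|X\|^2 .
\]
If $K\ge K_0$, convexity and \eqref{good} give
\[
\tilde f(z)-\tilde V(X)\le\|\nabla\tilde f(z)\|\,\|z-\tilde z(X)\|\le2\Lambda G_0G_1L^2\theta^K\|X\|^2\le\tfrac12\|X\|^2 .
\]
If $z=\tilde z(X)$, the left-hand side is zero. Since $\ell(\xi(0))\ge\|X\|^2$, Proposition~\ref{prop:shift} yields $\tilde V(X(1))\le\tilde V(X)-\frac12\|X\|^2\le\omega^2\tilde V(X)$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{thm:main}}

We first analyse Alg.~2 without regard to the bit budget, and then check the budget.

If $X_t$ is feasible, Lemma~\ref{lem:opt} and Assumption~\ref{a3} show that $z_t$ lies in $\cZ(X_t)$ and satisfies \eqref{good}. When $h=0$, we have $z_t=\tilde z(X_t)$. Propositions~\ref{prop:shift} and \ref{prop:lyap} now give recursive feasibility and \eqref{stab} by induction.

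Under the first alternative in \eqref{range}, all encoded values lie in $[-R,R]$, because the iterates satisfy \eqref{constraints}. Under the second, \eqref{bounded} and \eqref{stab} give $\|z^k\|\le G_0L\|X_t\|\le R$ for every iterate. In both cases each link carries at most $bhK\le T$ bits in each direction. Also, the entries of $X_t$ lie in $[-R,R]$, so $\|X_t\|\le R\sqrt{mM}$.

Adding \eqref{bias} to the second bound in \eqref{good} gives
\[
\|\Delta z_t\|\le G_1L\theta^K\|X_t\|+\Lambda R\theta^K\sqrt{(h+1)M}+\mathbf 1_{h<N}\Lambda L\lambda^h\|X_t\|\le\epsilon R\sqrt M .
\]
Moreover, $\|\Delta z_t\|\le\|z_t\|+\|z^*(X_t)\|\le(G_0+1)L\|X_t\|$. This proves \eqref{acc}.

By Proposition~\ref{prop:shift} and convexity of $f$,
\[
\ell(X_t,U_t)+V(X_{t+1})-V(X_t)\le f(z_t)-V(X_t)\le2\Lambda G_0L\|X_t\|\,\epsilon R\sqrt M .
\]
Summing over $t$ and using \eqref{stab} proves \eqref{perf}.

It remains to check the particular choice. Let $s=\max\{\sqrt{T/b},T/(bN)\}$, so that $s\ge(\sqrt T+T/N)/(2b)$. Suppose that $K=\lfloor s\rfloor\ge K_0$. Then $hK\le\min\{s^2,Ns\}\le T/b$. Since $h\le K$, with equality if $h<N$, the number $\epsilon$ is at most a constant times $\sqrt{K+1}\,\theta^K+\lambda^K$. This decays exponentially in $s$. Otherwise $s<K_0$, and $\epsilon(0,0)$ is a constant, so the bound holds after enlarging $C$. \hfill$\blacksquare$

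\subsection*{C. Proof of Theorem~\ref{thm:small}}

If $M\ge\sqrt T$, then $T/M\le\sqrt T$, and Theorem~\ref{thm:main} suffices. Let $M<\sqrt T$. It is enough to construct a controller with $\epsilon\le C\exp(-cT/M)$, since we can then choose off-line between it and Alg.~2.

Put $p=\lfloor T/(mM)\rfloor$, and let $K$ be the largest integer with
\begin{equation}\label{pK}
2^p\ge\Lambda L'\sqrt M\,\theta^{-3K}.
\end{equation}
Since $M<T/M$, we have $K\ge c'T/M-C'$, with positive constants that depend only on $\beta,d,m,L'$. If $K<K_0$, then $T/M$ is bounded, and Alg.~2 with $h=K=0$ suffices. Otherwise, define $\tilde f$ with this $K$ and with $h=\min\{N,K\}$. Then $\epsilon(h,K)\le C\exp(-cT/M)$.

Divide $[-R,R]$ into $2^p$ equal closed cells. Each agent broadcasts the cell indices of its state entries along a spanning tree. This takes at most $mMp\le T$ bits per link and direction. All agents then know a box that contains $X$. Each computes the feasible state $\hat X$ of least norm in this box. This state exists and is unique, because the set of feasible states is convex and closed. Closedness follows from $\|z^*(X)\|\le L\|X\|$ by passing to a convergent subsequence of plans. We have
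\[
\|\hat X\|\le\|X\|,\qquad\Delta:=\|X-\hat X\|\le2R\sqrt{mM}\,2^{-p}.
\]
Every agent computes $z'=\tilde z(\hat X)$. It then computes its own part of $z=\Psi(z')$, where $\Psi$ uses the true set $\cZ(X)$, and applies the first input.

We show that $z$ satisfies \eqref{good}. Part (i) of the proof of Lemma~\ref{lem:opt}, applied at $\hat X$, gives $\|z'\|_D\le\sqrt{\beta\Lambda}\,L\|X\|$. By \eqref{ball}, the same bound holds for $z$. Hence $z$, $z'$, and $\tilde z=\tilde z(X)$ all have norm at most $B:=G_0L\|X\|$.

If $B\le\mu$, then $w(z')=w(\tilde z)=0$, and so $z=\tilde z$. Suppose that $B>\mu$. By Assumption~\ref{a4}, there are $y\in\cZ(X)$ and $y'\in\cZ(\hat X)$ with $\|y-z'\|\le L'\Delta$ and $\|y'-\tilde z\|\le L'\Delta$. Strong convexity and the two optimality conditions give
\[
2\|\tilde z-z'\|^2\le\langle\nabla\tilde f(\tilde z),y-z'\rangle+\langle\nabla\tilde f(z'),y'-\tilde z\rangle\le4\Lambda BL'\Delta .
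\]
Using \eqref{contract}, the inequality $B>\mu=R\theta^K$, and \eqref{pK}, we obtain
\[
\|z-\tilde z\|^2\le\beta d\,\|z'-\tilde z\|^2\le2\beta d\Lambda L'B^2\frac\Delta\mu\le4\beta d\sqrt m\,\theta^{2K}B^2\le\big(G_1L\theta^K\|X\|\big)^2 .
\]
Thus \eqref{good} holds whenever $X$ is feasible and has its entries in $[-R,R]$. By induction, using \eqref{range} and Propositions~\ref{prop:shift} and \ref{prop:lyap}, this is the case at every time. The proofs of \eqref{stab}--\eqref{perf} in Appendix~B then apply unchanged. \hfill$\blacksquare$

\subsection*{D. Proof of Theorem~\ref{thm:lower}}

\textbf{(i) The optimal law.} The cost \eqref{chain} does not couple different segments. Fix one segment and label its agents $-k,\dots,k$. Without the inequality constraints, the optimal plan is determined by $x_j(N)=0$ and
\begin{equation}\label{grid}
5x_j(\tau)=x_{j-1}(\tau)+x_{j+1}(\tau)+x_j(\tau-1)+x_j(\tau+1),\qquad|j|\le k,\quad1\le\tau<N.
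\end{equation}
Here terms with agent index $\pm(k+1)$ are read as zero. Considering an entry of largest modulus shows that $|x_j(\tau)|\le1$ throughout. The inequality constraints are therefore satisfied, and \eqref{grid} describes $z^*$.

Let $\Omega$ be $5I$ minus the adjacency matrix of the grid $\{-k,\dots,k\}\times\{1,\dots,N-1\}$. Then $I\preceq\Omega\preceq9I$. The solution of \eqref{grid} is $\Omega^{-1}$ applied to the initial states, placed in row $\tau=1$. Put $y=(x_{-1}(0),\dots,x_{-k}(0))$. Since $\pi_j^*=x_j(1)-x_j(0)$, we have
\begin{equation}\label{Wy}
(\pi_1^*,\dots,\pi_k^*)=Wy+y_0,\qquad W_{jl}=(\Omega^{-1})_{(j,1),(-l,1)},
\end{equation}
where $y_0$ depends only on the other initial states.

Column $j=0$ separates the grid into two halves that are mirror images. Let $\Omega_+$ be the block of $\Omega$ on the half $1\le j\le k$. Let $\Phi$ be the $(N-1)\times k$ matrix with entries $\Phi_{\tau l}=(\Omega_+^{-1})_{(1,\tau),(l,1)}$. Let $\Sigma\succeq I/9$ be the principal block of $\Omega^{-1}$ on column $0$. Block inversion gives
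\begin{equation}\label{factor}
W=\Phi^\top\Sigma\,\Phi\succeq\tfrac19\Phi^\top\Phi .
\end{equation}

\textbf{(ii) The smallest eigenvalue of $W$.} For $y\in\mathbb R^k$, let $v$ be $\Omega_+^{-1}$ applied to $y$, placed in row $1$. Extend it by $v_j(0)=y_j$ and $v_0(\tau)=v_{k+1}(\tau)=v_j(N)=0$. Then $v$ satisfies the equation in \eqref{grid} for $1\le j\le k$ and $1\le\tau<N$. Its first column is $\Phi y$. Put $\gamma=\|\Phi y\|_\infty$.

Solving that equation for one neighbour increases a bound on the other four values by a factor of at most $8$. Solving for $v_{j+1}(\tau)$ therefore gives, by induction on $j$,
\[
|v_j(\tau)|\le8^{j-1}\gamma\qquad\text{for }1\le j\le k,\quad j\le\tau\le N .
\]
Since $k+1\le N$, rows $k$ and $k+1$ are bounded by $8^{k-1}\gamma$. Now solve for $v_j(\tau-1)$, successively for $\tau=k,\dots,1$. This gives $\|y\|_\infty\le8^{2k-1}\gamma$. Hence $\|\Phi y\|\ge8^{1-2k}\|y\|/\sqrt k$, and \eqref{factor} yields
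\begin{equation}\label{Wlow}
W\succeq\frac{8^{2-4k}}{9k}\,I\succeq2^{-13k}I .
\end{equation}

\textbf{(iii) Counting transcripts.} Condition on the random seed and on all initial states other than $y$. Then $y$ is uniform on a cube of half-width $a$. All measurements taken by agent $1$ and by the agents to its right are fixed. Their inputs are therefore determined by the bit string sent from agent $0$ to agent $1$. There are fewer than $2^{T+1}$ such strings.

Let $\eta=a\,2^{-13k-(T+2)/k}$. For a given value of $(u_1,\dots,u_k)$, equations \eqref{Wy} and \eqref{Wlow} show that an error of at most $\eta$ confines $y$ to a ball of radius $2^{13k}\eta$. This ball has probability at most $(2^{13k}\eta/a)^k=2^{-T-2}$. The error on the segment therefore exceeds $\eta$ with probability at least $1/2$. Its mean square is at least $\eta^2/2$.

There are at least $M/(6k)$ segments, and $\sqrt{12k}\le2^{k+1}$. Thus
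\[
\big(\mathbb E\|U_0-\pi^*(X_0)\|^2\big)^{1/2}\ge\eta\sqrt{\frac M{12k}}\ge a\sqrt M\,2^{-14k-T/k-3}.
\]
Finally, $k\le\sqrt T+1$ and $k\ge\min\{\sqrt T,N/2,M/4\}$. The second bound gives $T/k\le\sqrt T+2T/N+4T/M$, which completes the proof. \hfill$\blacksquare$

\end{document}
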